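\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}_k}

\title{Bayesian experimental design using regularized exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian design is a choice of $k$ out of $n$ linear measurements, made so
that the posterior covariance of a regression parameter is small.
Derezi\'nski, Liang and Mahoney proved that A-, C-, D- and V-optimal designs
can be $(1+\epsilon)$-approximated in polynomial time once
$k=\Omega(\frac{d_A}{\epsilon}+\frac{\log 1/\epsilon}{\epsilon^2})$, where
$d_A$ is the effective dimension for the prior precision $A$. They round a
semidefinite program with a determinantal point process. We give a short
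elementary proof that needs no convex program, no randomness and no
concentration bound. We add a small log-determinant term to the logarithm of
the criterion and exchange one measurement at a time. The proof requires only
$k\ge 9d_A/\epsilon$, so it also removes the second term in the size
condition. A separate greedy argument sharpens the same authors' spectral
bound on the optimal value.
\end{abstract}

\section{Introduction}

Let $X$ be an $n\times d$ matrix whose rows $x_1^\top,\dots,x_n^\top$ are the
available measurements of a Gaussian linear model, and let $\Sigma_X=X^\top X$.
Prior knowledge is described by a positive semidefinite (psd) precision matrix
$A$, which may be singular or zero. We assume only that $A+\Sigma_X\succ0$.
After the rows $X_S$ indexed by $S\subseteq[n]$ are measured, the posterior
covariance is proportional to the inverse of
\[
  M_S=A+X_S^\top X_S .
\]
A criterion has the form $f_A(\Sigma)=F(A+\Sigma)$, where $F$ is one of the
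following:
\begin{enumerate}
\item A-, C- and V-optimality: $F(M)=\tr(WM^{-1})$, with $W=I$, $W=cc^\top$
  and $W=\frac1n\Sigma_X$, respectively. Any psd $W\ne0$ is allowed, the case
  $W=0$ being trivial.
\item D-optimality: $F(M)=\det(M)^{-1/d}$.
\end{enumerate}
For singular $M$ we set $F(M)=\lim_{\mu\downarrow0}F(M+\mu I)$. Our designs
always have $M_S\succ0$, so the results also hold if singular matrices are
given the value $+\infty$.

\medskip\noindent\textbf{The design problem.}
For a budget $k\in[n]$, the target is
$\opt=\min_{|S|=k}f_A(X_S^\top X_S)$, where no row may be used twice.
Derezi\'nski, Liang and Mahoney \cite{DLM19} study two questions about it.

\medskip\noindent\textbf{Question 1:}\quad
How well does the covariance $\Sigma_X$ alone control $\opt$?

\smallskip\noindent\textbf{Question 2:}\quad
Which budgets allow us to come within a factor $1+\epsilon$ of $\opt$ in
polynomial time?

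\medskip\noindent Both answers are expressed through the following quantity.

\begin{definition}
The effective dimension of a psd matrix $\Sigma$ with $A+\Sigma\succ0$ is
\[
  d_A(\Sigma)=\tr\big(\Sigma(A+\Sigma)^{-1}\big)
  =d-\tr\big(A(A+\Sigma)^{-1}\big).
\]
We abbreviate $d_A=d_A(\Sigma_X)$ and $d_{\frac nkA}=d_A(\frac kn\Sigma_X)$.
\end{definition}

For Question 1, write $m=d_{\frac nkA}$. The first theorem of \cite{DLM19}
bounds $\opt/f_A(\frac kn\Sigma_X)$ by $1+8m/k+8\sqrt{\ln(k/m)/k}$ when
$k\ge4m$. The next result implies this, since $(1-2m/k)^{-1}\le1+4m/k$ in that
range.

\begin{theorem}\label{t:spectral}
For each of the four criteria and every $k>2d_{\frac nkA}$,
\[
  \opt\le\Big(1-\frac{2d_{\frac nkA}}{k}\Big)^{-1}
  f_A\big(\tfrac kn\Sigma_X\big).
\]
\end{theorem}

\begin{remark}
Greedy removal finds a set meeting this bound in deterministic polynomial
time. We do not match the running time $O(ndk+k^2d^2)$ that \cite{DLM19}
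report for their randomized method.
\end{remark}

The main theorem of \cite{DLM19} answers Question 2 for
$k=\Omega(\frac{d_A}\epsilon+\frac{\log1/\epsilon}{\epsilon^2})$. Our main
purpose is to prove it simply, and we obtain it in a stronger form.

\begin{theorem}\label{t:main}
Let $\epsilon\in(0,1]$ and $k\ge9d_A/\epsilon$. For each of the four criteria,
a deterministic polynomial time algorithm returns a set $S\subseteq[n]$ with
$|S|=k$ and
\[
  f_A(X_S^\top X_S)\le(1+\epsilon)\,\opt .
\]
\end{theorem}

\begin{remark}
The algorithm makes $n-k$ removals and at most
$\frac{18k}\epsilon\ln\frac nk$ exchanges, each costing $O(nd+d^2)$ arithmetic
operations (Appendix~\ref{a:cost}). The guarantee also holds against the best
fractional design, although that design is never computed.
\end{remark}

The idea is as follows. Suppose that adding row $j$ would decrease $\ln F$ by
$g_j$ to first order. In an actual exchange we can only count on a gain of
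$g_j/(1+2\ell_j)$, where $\ell_j$ is the leverage of the row. Rows outside the
design can have unbounded leverage, and this is the obstacle for plain local
search. We measure progress instead by the potential
\begin{equation}\label{eq:potential}
  \Psi(S)=\ln F(M_S)-\tfrac4k\ln\det M_S .
\end{equation}
The guaranteed gain becomes $(g_j+\frac4k\ell_j)/(1+2\ell_j)$, which is a
\emph{weighted average of $g_j$ and $2/k$}. Some row of the design can always
be removed at a price below $2/k$. So whenever $g_j$ exceeds that price, the
exchange pays off, no matter how large $\ell_j$ is.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r||c|c|l|l}
 &Criteria&Prior&$k=\Omega(\cdot)$&Method\\ \hline\hline
\cite{ALSW21}&A,C,D,E,G,V&yes&$d/\epsilon^2$&relaxation, regret bound\\
\cite{NST19}&A,D&no&$\frac d\epsilon+\frac{\log1/\epsilon}{\epsilon^2}$
  &relaxation, sampling\\
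\cite{DLM19}&A,C,D,V&yes&$\frac{d_A}\epsilon+\frac{\log1/\epsilon}{\epsilon^2}$
  &relaxation, sampling\\
\cite{LZ22}&A,D&no&$d/\epsilon$&relaxation, martingales (for A)\\ \hline
Theorem~\ref{t:main}&A,C,D,V&yes&$d_A/\epsilon$&exchanges only
\end{tabular}
\caption{Budgets sufficient for a $(1+\epsilon)$-approximation without repeated rows.}
\label{tab}
\end{table}

\section{Related work}

The proof in \cite{DLM19} extends the proportional volume sampling of Nikolov,
Singh and Tantipongpipat \cite{NST19}. It solves a semidefinite relaxation and
defines a determinantal distribution from the solution. It then computes the
correlation kernel of that distribution, applies expectation identities for
determinants and adjugates, bounds the tail of the sample size, and finishes
by rejection sampling. Our proof has none of these steps. Its tools are the
Cauchy--Schwarz and AM--GM inequalities, the Sherman--Morrison formula, and
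the monotonicity and convexity of matrix inversion. We reprove the two design
theorems of \cite{DLM19}, and have no need for their sampler or their general
rounding lemma.

Later proofs of related guarantees also start from the relaxation (see
Table~\ref{tab}). Tantipongpipat \cite{Tan20} treats A-optimality with
$A=\lambda I$ by sampling, with $d$ in place of $d_A$. Lau and Zhou
\cite{LZ22} reach $k=\Omega(d/\epsilon)$ for $A=0$ by randomized exchanges,
analyzed through regret minimization and martingale concentration. Lau, Wang
and Zhou \cite{LWZ25} give a short deterministic rounding by interlacing
polynomials. It has better constants than ours, but it concerns $A=0$ and
needs repeated rows, so it does not give the theorem of \cite{DLM19}.

The work closest to our proof analyzes Fedorov's exchange method \cite{Fed72}.
Madan, Singh, Tantipongpipat and Xie \cite{MSTX19} and Lau and Zhou
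\cite{LZ22} show that it succeeds for classical D-optimality. For A-optimality
it has arbitrarily bad local optima. This is overcome in \cite{MSTX19} by
capping long vectors, which needs repetitions, and in \cite{LZ22} by assuming
a well-conditioned near-optimal solution. Lau and Zhou ask for a fully
combinatorial algorithm for general A-optimal design. Theorem~\ref{t:main}
with $A=0$ provides one, and we know of no earlier answer.

Several of our ingredients are known. Exchange estimates with denominators
$1\pm2\ell$, and the averaging argument that goes with them, are due to
Allen-Zhu, Li, Singh and Wang \cite{ALSW21} and are used in \cite{LZ22}. We
derive ours by the standard device of writing an update as a midpoint.
Lemma~\ref{l:compare} is classical in design theory \cite{Puk06}, and its
Cauchy--Schwarz step also appears in Mussmann's analysis of greedy selection
\cite{Mus26}. Weighted sums of logarithmic criteria are known as compound
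criteria \cite{ADT07}. What we add is the observation that the weight $4/k$ in
\eqref{eq:potential} cancels the leverage of the incoming row. The proof of
Theorem~\ref{t:spectral} combines greedy removal \cite{AB13} and the removal
probabilities of \cite{DW18} with a potential that tracks the rescaled
effective dimension.

\section{A regularized exchange algorithm}\label{s:algorithm}

All four criteria are handled through the matrix $G=-\nabla\ln F(M)$.

\begin{lemma}\label{l:compare}
For $M\succ0$, let $G=M^{-1}WM^{-1}/F(M)$ for A/C/V-optimality and
$G=M^{-1}/d$ for D-optimality. Then $G\succeq0$, $\tr(GM)=1$, and every
$M'\succ0$ satisfies
\[
  \text{\rm(a)}\quad\frac{F(M)}{F(M')}\le\tr(GM'),
  \qquad\qquad
  \text{\rm(b)}\quad\frac{F(M')}{F(M)}\le\tr(MGM\,M'^{-1}).
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. For D-optimality, (a) and (b) are AM--GM
for the eigenvalues of $M^{-1}M'$ and of its inverse. For the other criteria,
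(b) is an equality. For (a), apply Cauchy--Schwarz to the matrices
$M'^{1/2}M^{-1}W^{1/2}$ and $M'^{-1/2}W^{1/2}$. Their trace inner product is
$F(M)$, and their squared norms are $F(M)\tr(GM')$ and $F(M')$.
\end{proof}

Given a set $S$ with $M=M_S\succ0$, define for every $a\in[n]$
\[
  g_a=x_a^\top Gx_a,\qquad \ell_a=x_a^\top M^{-1}x_a .
\]
Since $X_S^\top X_S\preceq M\preceq M_{[n]}$, these nonnegative numbers satisfy
\begin{equation}\label{eq:sums}
  \sum_{a\in S}g_a\le\tr(GM)=1,\qquad
  \sum_{a\in S}\ell_a=d-\tr(AM^{-1})\le d_A .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Regularized exchange.} Set $S=[n]$ and $\gamma=\frac{\epsilon}{9k}$.
Repeat:
\begin{enumerate}
\item Pick $i\in S$ minimizing $g_i+\frac8k\ell_i$, and call the minimum
  $\lambda$.
\item If $|S|>k$, remove $i$ from $S$.
\item Otherwise, if some $j\notin S$ has $g_j>\lambda+\gamma$, exchange $i$
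  for $j$.
\item Otherwise, return $S$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{l:step}
Let $\epsilon\in(0,1]$ and $k\ge9d_A/\epsilon$. Every step preserves
$M_S\succ0$. A removal from $S$ increases $\Psi$ by at most
$\lambda\le2/|S|$, and an exchange decreases $\Psi$ by at least $\gamma$.
\end{lemma}
\begin{proof}
Averaging over $S$ with \eqref{eq:sums} gives
$\lambda\le(1+\frac89\epsilon)/|S|$. Hence
\[
  \lambda\le\tfrac2{|S|},\qquad \lambda+\gamma\le\tfrac2k,\qquad
  \ell_i\le\tfrac k8\lambda\le\tfrac14 .
\]
Regard a removal as an exchange with $x_j=0$. Let $S'$ be the new set and
$M'=M_{S'}$. Then $M'$ is the midpoint of $M-2x_ix_i^\top$ and
$M+2x_jx_j^\top$, which are positive definite because $\ell_i<\frac12$. So
$M'\succ0$, and convexity of the inverse together with Sherman--Morrison gives
\[
  M'^{-1}-M^{-1}\preceq
  \frac{M^{-1}x_ix_i^\top M^{-1}}{1-2\ell_i}
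  -\frac{M^{-1}x_jx_j^\top M^{-1}}{1+2\ell_j}.
\]
Apply $\ln t\le t-1$ to the ratio in Lemma~\ref{l:compare}(b) and to each
eigenvalue of $MM'^{-1}$. This yields
\[
  \Psi(S')-\Psi(S)
  \le\tr\Big(\big(MGM+\tfrac4kM\big)\big(M'^{-1}-M^{-1}\big)\Big)
  \le\frac{g_i+\frac4k\ell_i}{1-2\ell_i}-\frac{g_j+\frac4k\ell_j}{1+2\ell_j}.
\]
The first fraction is at most $\lambda$, since its numerator is
$\lambda-\frac4k\ell_i\le\lambda(1-2\ell_i)$. The second fraction is zero for
a removal. For an exchange it is a weighted average of $g_j$ and $\frac2k$,
both of which are at least $\lambda+\gamma$.
\end{proof}

\section{Guarantees for the four criteria}\label{s:guarantees}

Lemma~\ref{l:step} bounds the number of steps, and the stopping rule certifies
the quality of the output.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $M_S\preceq M_{[n]}$, the potential never falls below its initial value
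$\Psi([n])$. By Lemma~\ref{l:step}, the $n-k$ removals raise it by at most
$\sum_{s=k+1}^n\frac2s\le2\ln\frac nk$ in total. The algorithm therefore stops
after at most $\frac2\gamma\ln\frac nk=\frac{18k}\epsilon\ln\frac nk$
exchanges.

When it stops, $|S|=k$ and
\[
  g_j-\lambda\le\gamma\quad\text{for all }j\notin S,\qquad
  \lambda-g_i\le\tfrac8k\ell_i\quad\text{for all }i\in S .
\]
Take any $w\in[0,1]^n$ with $\sum_aw_a=k$, and let
$M'=A+\sum_aw_ax_ax_a^\top$. Using
$\sum_{j\notin S}w_j=\sum_{i\in S}(1-w_i)$ and then \eqref{eq:sums},
\[
  \tr(GM')-1=\tr\big(G(M'-M_S)\big)
  =\sum_{j\notin S}w_j(g_j-\lambda)+\sum_{i\in S}(1-w_i)(\lambda-g_i)
  \le k\gamma+\frac{8d_A}k\le\epsilon .
\]
Lemma~\ref{l:compare}(a) now gives $F(M_S)\le(1+\epsilon)F(M')$. (If $M'$ is
singular, apply it to $M'+\mu I$ and let $\mu\downarrow0$.) Choose $w$ to be
the indicator vector of an optimal set.
\end{proof}

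This completes the proof of the main theorem. Theorem~\ref{t:spectral} is
independent of it and needs only removals. For a set $S$ of size $s\ge k$, put
\[
  \widehat\Sigma_S=\tfrac ksX_S^\top X_S,\qquad
  \phi(S)=f_A(\widehat\Sigma_S),\qquad
  q(S)=1-\big(\tfrac2k-\tfrac1s\big)\,d_A(\widehat\Sigma_S).
\]
Call $S$ \emph{admissible} if $A+\widehat\Sigma_S\succ0$ and $q(S)>0$. We
write $S-i$ for $S\setminus\{i\}$. The next lemma is proved in
Appendix~\ref{a:removal}.

\begin{lemma}\label{l:removal}
If $S$ is admissible and $|S|>k$, then for some $i\in S$ the set $S-i$ is
admissible and $\phi(S-i)/q(S-i)\le\phi(S)/q(S)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:spectral}]
The set $[n]$ is admissible, with $q([n])\ge1-2d_{\frac nkA}/k>0$ and
$\phi([n])=f_A(\frac kn\Sigma_X)$. Apply Lemma~\ref{l:removal} $n-k$ times,
each time finding $i$ by trying all candidates. The final set $S$ has size $k$
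and $0<q(S)\le1$, so
\[
  f_A(X_S^\top X_S)=\phi(S)\le\frac{\phi(S)}{q(S)}\le\frac{\phi([n])}{q([n])}.
  \qedhere
\]
\end{proof}

\appendix

\section{Properties of greedy removal}\label{a:removal}

\begin{proof}[Proof of Lemma~\ref{l:removal}]
Write $s=|S|$ and $\delta=d_A(\widehat\Sigma_S)$. Since
$\frac2k-\frac1s\ge\frac1{s-1}$, we have
\begin{equation}\label{eq:q}
  0<q(S)\le1-\frac{\delta}{s-1}.
\end{equation}
Define
\[
  B=A+\tfrac k{s-1}X_S^\top X_S,\qquad
  z_i=\sqrt{\tfrac k{s-1}}\,B^{-1/2}x_i,\qquad
  H=\sum_{i\in S}z_iz_i^\top,\qquad t=\tr H .
\]
The map $M\mapsto B^{-1/2}MB^{-1/2}$ sends $A$, $A+\widehat\Sigma_S$ and
$A+\widehat\Sigma_{S-i}$ to $I-H$, $I-H/s$ and $I-z_iz_i^\top$, respectively.
In particular $H\preceq I$ and $\|z_i\|\le1$. Let
$N=(I-H/s)^{-1}\succeq I+H/s$. Then
$\delta=\frac{s-1}s\tr(HN)\ge\frac{s-1}st$, so
$\frac ts\le\frac\delta{s-1}<1$. We claim that
\begin{equation}\label{eq:sandwich}
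  N\preceq I+\frac H{s-t}\preceq\beta N,
  \qquad\text{where}\quad\beta=1+\frac{\delta}{s(s-1-\delta)} .
\end{equation}
The left inequality follows from $N=I+H(sI-H)^{-1}$ and $H\preceq tI$. For the
right one, write the middle matrix as $(I+H/s)+\frac t{s(s-t)}H$, and use
$I+H/s\preceq N$, $H\preceq N$ and $\frac t{s-t}\le\frac\delta{s-1-\delta}$.

Let $\E$ denote the average over those $i\in S$ with $\|z_i\|<1$, taken with
weights $(1-\|z_i\|^2)/(s-t)$. These weights sum to one. By Sherman--Morrison,
\[
  \E\,(I-z_iz_i^\top)^{-1}=I+\frac{H-P}{s-t},
  \qquad\text{where}\quad P=\sum_{i:\|z_i\|=1}z_iz_i^\top .
\]
If $\|z_i\|=1$, then $0\preceq I-H\preceq I-z_iz_i^\top$ forces $(I-H)z_i=0$.
Thus $(I-H)P=0$, and the left inequality in \eqref{eq:sandwich} gives
\[
  \E\,d_A(\widehat\Sigma_{S-i})
  =d-\tr\Big((I-H)\big(I+\tfrac H{s-t}\big)\Big)
  \le d-\tr\big((I-H)N\big)=\delta .
\]
Together with \eqref{eq:q}, this implies
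\[
  \E\,q(S-i)\ge q(S)+\frac\delta{s(s-1)}\ge\beta\,q(S).
\]
Since $P\succeq0$, the right inequality in \eqref{eq:sandwich} gives
$\E\,(A+\widehat\Sigma_{S-i})^{-1}\preceq\beta(A+\widehat\Sigma_S)^{-1}$.
Hence $\E\,\phi(S-i)\le\beta\,\phi(S)$ by Lemma~\ref{l:compare}(b). Comparing
the two averages, some $i$ with $\|z_i\|<1$ satisfies
\[
  \phi(S-i)\le\frac{\phi(S)}{q(S)}\,q(S-i).
\]
For this $i$ we have $A+\widehat\Sigma_{S-i}\succ0$ and $\phi(S-i)>0$, so
$q(S-i)>0$ as well.
\end{proof}

\section{Additional details for the running time}\label{a:cost}

Each step of the algorithm in Section~\ref{s:algorithm} plainly takes
polynomial time. To obtain the cost stated in the introduction, maintain
$N=M_S^{-1}$ and the numbers $\ell_a$. For A/C/V-optimality also maintain
$F=\tr(WN)$ and $h_a=x_a^\top NWNx_a$, so that $g_a=h_a/F$. Initialization
costs $O(nd^2+d^3)$. A step consists of at most two Sherman--Morrison updates
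$N\leftarrow N+\alpha uu^\top$. Under such an update, $\ell_a$, $F$ and $h_a$
change by
\[
  \alpha(x_a^\top u)^2,\qquad \alpha\,u^\top Wu,\qquad
  2\alpha(x_a^\top u)(x_a^\top NWu)+\alpha^2(x_a^\top u)^2\,u^\top Wu ,
\]
respectively. All of these can be computed in $O(nd+d^2)$ operations.

The number of steps is polynomial in $n$ however small $\epsilon$ is. The psd
matrix $M^{1/2}GM^{1/2}$ has trace one, so $g_a\le\ell_a$. Then
\eqref{eq:sums} gives $\lambda\le9d_A/|S|\le\epsilon k/|S|$. Using this bound
in place of $2/|S|$ shows that there are at most $9k^2\ln\frac nk$ exchanges.
Finally, the algorithm never evaluates $\Psi$ and uses only rational
operations. Every stored number is determined by the input and the current set
through one matrix inverse, so for rational input all bit lengths stay
polynomial.

\end{document}
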